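# A one-inequality proof of Podkopaev's bounds on trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathrm B=(\beta_{ij})$ be a positive matrix with unit diagonal such that $\beta_{pj}\beta_{js}\leqslant\beta_{ps}$ for all indices. Podkopaev (2007) proved that a solution which is weakly Pareto optimal after the objective functions are transformed by $\mathrm B$ is Pareto optimal in the original problem, and that its trade-offs satisfy $T_{ij}\leqslant 1/\beta_{ji}$. We obtain both conclusions from one termwise comparison of two sums. The proof has no case analysis, uses no auxiliary results, and assumes nothing about the feasible set.

**Keywords:** multiple objective optimization, Pareto optimality, bounds on trade-offs, positive matrices.

## 1. Introduction

We are concerned with the problem

$$\max_{x\in X}\ \bigl(f_1(x),\ldots,f_k(x)\bigr), \tag{1}$$

in which $X$ is an arbitrary set and the objective functions $f_i$ are real-valued. A Pareto optimal solution of (1) may still admit a very large gain in one objective in exchange for a very small loss in another. Upper bounds on trade-offs exclude such solutions.

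Kaliszewski and Michałowski (1997) enforced bounds of this kind through a scalarizing function in which $k$ parameters control the trade-offs. Podkopaev (2007, Theorem 1) generalized their result to $k(k-1)$ parameters, the off-diagonal elements of a matrix applied to the objective functions. His proof, the only earlier one known to us, first establishes Pareto optimality by contradiction. It then bounds the trade-offs in three separate cases, using two conditions on the matrix.

Linear transformations of objectives are also a standard way to handle polyhedral ordering cones (see Sawaragi, Nakayama and Tanino, 1985; Weuste and Stiglmayr, 2026). Weidner (2017) uses such cones to characterize the proper efficiency of Geoffrion (1968). That characterization concerns the existence of some finite bound, whereas here a bound is prescribed for each ordered pair of objectives.

In this note we prove Podkopaev's theorem in full by comparing two rows of the matrix. The comparison develops the estimate in his third case. Applied to whole rows, before any term is discarded, it replaces all three cases and the separate argument for Pareto optimality.

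## 2. Notation and definitions

We keep the notation of Podkopaev (2007). Put $N_k=\{1,\ldots,k\}$, and let $Y\subset\mathbf R^k$ be the set of *evaluations* $(f_1(x),\ldots,f_k(x))$, $x\in X$. Inequalities between vectors are read componentwise, and summation indices range over $N_k$.

An evaluation $y^*\in Y$ is *Pareto optimal*, written $y^*\in P(Y)$, if $y\in Y$ and $y\geqslant y^*$ imply $y=y^*$. It is *weakly Pareto optimal*, written $y^*\in W(Y)$, if every $y\in Y$ satisfies $y_p\leqslant y_p^*$ for at least one $p\in N_k$.

The evaluations that are worse than $y^*$ in component $j$ alone form the set

$$Z_j^<(y^*,Y)=\{y\in Y:\ y_j<y_j^*,\ \ y_s\geqslant y_s^*\text{ for all }s\neq j\}.$$

**Definition 1** (Kaliszewski and Michałowski, 1997) *For distinct $i,j\in N_k$, the trade-off between objectives $i$ and $j$ at $y^*$ is*

$$T_{ij}(y^*,Y)=\sup_{y\in Z_j^<(y^*,Y)}\frac{y_i-y_i^*}{y_j^*-y_j},$$

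*with the convention $\sup\emptyset=-\infty$.*

## 3. The main result

Let $\mathrm B=(\beta_{ij})$ be a $k\times k$ matrix with positive elements and unit diagonal, such that

$$\beta_{pj}\beta_{js}\leqslant\beta_{ps}\qquad\text{for all }p,j,s\in N_k. \tag{2}$$

These are exactly the matrices of Podkopaev (2007). His condition (a) is (2) without the instances $p=j$ and $s=j$, which hold automatically with equality. His condition (b) is the instance $s=p$. Write $Y_{\mathrm B}=\{\mathrm By:y\in Y\}$.

**Theorem 1** (Podkopaev, 2007) *Let $\mathrm B$ be as above, and let $y^*\in Y$ satisfy $\mathrm By^*\in W(Y_{\mathrm B})$. Then $y^*\in P(Y)$ and*

$$T_{ij}(y^*,Y)\leqslant\frac1{\beta_{ji}}\qquad\text{for all distinct }i,j\in N_k.$$

*Proof.* Fix $j\in N_k$ and take any $y\in Y$ for which $d=y-y^*$ has $d_s\geqslant0$ for all $s\neq j$. Since $\mathrm By^*\in W(Y_{\mathrm B})$, some component of $\mathrm Bd$, say the $p$-th, is nonpositive. Then

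$$\beta_{pj}\sum_s\beta_{js}d_s\ \leqslant\ \sum_s\beta_{ps}d_s\ \leqslant\ 0, \tag{3}$$

because the terms with $s=j$ are equal and the others are ordered by (2). Division by $\beta_{pj}>0$ gives

$$\sum_{s\neq j}\beta_{js}(y_s-y_s^*)\ \leqslant\ y_j^*-y_j, \tag{4}$$

where every term on the left is nonnegative.

For $y\geqslant y^*$ the right side of (4) is nonpositive, so all terms on both sides vanish and $y=y^*$. Hence $y^*\in P(Y)$. For $y\in Z_j^<(y^*,Y)$, keeping only the term $s=i$ gives $(y_i-y_i^*)/(y_j^*-y_j)\leqslant1/\beta_{ji}$. Hence $T_{ij}(y^*,Y)\leqslant 1/\beta_{ji}$. ■

## 4. A corollary

Podkopaev (2007) recovers the result of Kaliszewski and Michałowski (1997) from Theorem 1 through the Tchebycheff characterization of weak Pareto optimality. We use his choice of matrix. Only the immediate direction of that characterization is needed, and we verify it within the proof.

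**Corollary 1** (Kaliszewski and Michałowski, 1997) *Let $y^0\in\mathbf R^k$ and $\lambda_p,\rho_p>0$ for $p\in N_k$. If $y^*\in Y$ solves*

$$\min_{y\in Y}\ \max_{p\in N_k}\ \lambda_p\Bigl((y_p^0-y_p)+\sum_s\rho_s(y_s^0-y_s)\Bigr), \tag{5}$$

*then $y^*\in P(Y)$ and $T_{ij}(y^*,Y)\leqslant(1+\rho_j)/\rho_i$ for all distinct $i,j\in N_k$.*

*Proof.* Put $\beta_{pp}=1$ and $\beta_{ps}=\rho_s/(1+\rho_p)$ for $s\neq p$. Condition (2) holds, since for $p\neq j$ and $s\neq j$,

$$\beta_{pj}\beta_{js}=\frac{\rho_j}{1+\rho_j}\cdot\frac{\rho_s}{1+\rho_p}<\frac{\rho_s}{1+\rho_p}\leqslant\beta_{ps}.$$

The $p$-th expression under the maximum in (5) equals $\lambda_p(1+\rho_p)(\mathrm By^0-\mathrm By)_p$. If some $y\in Y$ had $\mathrm By>\mathrm By^*$, all $k$ expressions would be strictly smaller at $y$ than at $y^*$, contrary to the choice of $y^*$. Thus $\mathrm By^*\in W(Y_{\mathrm B})$, and Theorem 1 applies. ■

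## 5. Discussion

The original proof of the bounds fixes both $i$ and $j$, and then treats the possibilities $p=i$, $p=j$ and $p\notin\{i,j\}$ in turn. This division arises because the diagonal term of row $p$ is isolated. In (3) the distinguished term is instead the $j$-th, the only one that can be negative. Multiplying row $j$ by $\beta_{pj}$ makes that term the same on both sides, so neither its sign nor the position of $p$ matters. As the sign of $d_j$ is unrestricted, the same inequality settles Pareto optimality.

The shorter argument also yields more. Inequality (4) bounds the weighted *sum* of all gains by the single loss, while the stated conclusions of Theorem 1 bound each gain separately.

**Example 1** Let $k=3$, let all off-diagonal elements of $\mathrm B$ equal $1/2$, and take $Y=\{0,(2,2,-1)\}$ and $y^*=0$. Then $y^*\in P(Y)$, $T_{13}=T_{23}=2$, and the other trade-offs equal $-\infty$. So $y^*$ satisfies both conclusions of Theorem 1. However, (4) with $j=3$ would read $2\leqslant1$. Thus (4) does not follow from those conclusions, and here it detects that $\mathrm By^*\notin W(Y_{\mathrm B})$.

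Neither condition (2) nor the bounds can be improved. To see this, let $\mathrm B$ be any positive matrix with unit diagonal, fix $i\neq j$, and put

$$t=\max_{p\in N_k}\frac{\beta_{pj}}{\beta_{pi}},\qquad Y=\{0,\ te_i-e_j\},$$

where $e_i,e_j$ are standard basis vectors. The vector $\mathrm B(te_i-e_j)$ has a zero component at any maximizing index $p$, so $0\in W(Y_{\mathrm B})$. Moreover, $T_{ij}(0,Y)=t$. The choice $p=j$ shows that $t\geqslant1/\beta_{ji}$, with equality exactly when $\beta_{pj}\beta_{ji}\leqslant\beta_{pi}$ for all $p$. Hence, if (2) holds, each bound of Theorem 1 is attained on a two-point set. If (2) fails, one of the bounds fails on such a set.

## 6. Concluding remarks

For a positive matrix with unit diagonal satisfying (2), both assertions of Podkopaev's theorem follow from the comparison (3) and the definitions. The reason can be put in one sentence: if a move from $y^*$ worsens no objective except possibly the $j$-th, and strictly improves the $j$-th transformed objective, then it strictly improves every transformed objective. Weak Pareto optimality in the transformed problem rules out such a move, and inequality (4) expresses this fact.
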